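# A SHORT PROOF OF THE SELECTION CONSISTENCY OF MC+ UNDER THE SPARSE RIESZ CONDITION

Claude

*Autonomous unpublished manuscript*

Zhang (2010) proved that, in Gaussian linear regression, the MC+ estimator equals the oracle least squares estimator with high probability. The theorem assumes a sparse Riesz condition of sufficient rank, a lower bound on the nonzero coefficients and suitable tuning parameters. We give a short, self-contained proof. A classical inequality for symmetric matrices, read one coordinate at a time, both keeps the solution path sparse and identifies it with the oracle estimator. The proof also weakens the hypotheses. If there are $d^o$ nonzero coefficients and the sparse eigenvalues of rank $d^*$ lie in $[c_*,c^*]$, it needs $d^*>(c^*/c_*-1+c_*/c^*)d^o$ in place of $d^*\ge(c^*/c_*+1/2)d^o$. For the regularization parameter it needs $\gamma c_*>1$ in place of $\gamma c_*\ge\sqrt{4+c_*/c^*}$. One further calculation gives the corresponding probability bound for general unbiased penalties with concavity less than $c_*$.

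## 1. Introduction.

A concave penalty can select variables without shrinking the large coefficients. The price is a penalized loss with possibly many critical points, so a useful theorem has to describe the one that is computed. Consider the model

$$
\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\sigma^2\mathbf I_n), \tag{1.1}
$$

with $\sigma>0$ and a deterministic design $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$, where $p$ may exceed $n$. The penalized loss is

$$
(2n)^{-1}\|\mathbf y-\mathbf X\mathbf b\|^2+\sum_{j=1}^p\rho(|b_j|;\lambda). \tag{1.2}
$$

Write $A^o=\{j:\beta_j\ne0\}$ and $d^o=|A^o|$. The oracle estimator $\widehat{\boldsymbol\beta}^o$ is the least squares estimator among vectors supported in $A^o$.

The MC+ method of Zhang (2010) starts at the origin and follows a continuous path of critical points of (1.2) for the minimax concave penalty (MCP). The main theorem of that paper, its Theorem 1, gives conditions under which this path reaches $\widehat{\boldsymbol\beta}^o$. The difficult step is a bound on the number of false variables along the path [Zhang (2010), Lemma 1], which extends a LASSO bound of Zhang and Huang (2008). Its proof transforms three blocks of the gradient by an inverse square root of a Gram matrix and takes a weighted sum of two quadratic inequalities. It then solves an auxiliary minimization problem, tunes a further parameter and examines the cases of equality. A separate convexity argument identifies the sparse solution.

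Huang and Zhang (2012) extended this dimension bound to convex losses with $\ell_1$ penalties, and Bellec and Zhang (2022) adapted its proof for the LASSO. Other dimension bounds for convex procedures appear in Belloni and Chernozhukov (2013) and Foucart (2022). For concave penalties, oracle properties are known for global minimizers [Zhang and Zhang (2012)], for other algorithms [Fan, Xue and Zou (2014) and Wang, Liu and Zhang (2014)], under an $\ell_1$ side constraint [Loh and Wainwright (2017)] and under a restricted eigenvalue condition [Feng and Zhang (2019)]. These results concern other estimators or have other hypotheses. We do not know how to derive the MC+ theorem, with its constants, from them.

Our purpose is to prove that theorem directly. We keep two ideas from Zhang and Huang (2008) and Zhang (2010): the noise is controlled by normal and chi-square union bounds, and sparsity is carried along the path by continuity. We replace both the dimension lemma and the convexity argument by the fact that $(\mathbf S-c_*\mathbf I)(\mathbf S-c^*\mathbf I)$ is negative semidefinite when $\mathbf S$ is symmetric with spectrum in $[c_*,c^*]$. This fact is familiar from proofs of the Kantorovich inequality, and it is the quadratic case of the co-coercivity of gradients [Nesterov (2004), Theorem 2.1.12]. The contribution here is its coordinatewise application to critical points of (1.2). None of the results cited above is used in our proofs.

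## 2. A sketch of main results.

### 2.1. *The MC+ estimator.*

Let $\dot\rho(u;\lambda)$ be the derivative of the penalty in $u>0$. For the MCP with parameter $\gamma>0$, it is $\dot\rho(u;\lambda)=(\lambda-u/\gamma)_+$. Put $\mathbf g=\mathbf g(\mathbf b)=\mathbf X'(\mathbf y-\mathbf X\mathbf b)/n$. The pair $(\lambda,\mathbf b)$ is a critical point of (1.2) if

$$
\begin{cases} g_j=\operatorname{sgn}(b_j)\,\dot\rho(|b_j|;\lambda), & b_j\neq0,\\ |g_j|\le\lambda, & b_j=0.\end{cases} \tag{2.1}
$$

Let $(\lambda^{(x)},\widehat{\boldsymbol\beta}^{(x)})$, $x\ge0$, be a continuous path of solutions of (2.1) with $\widehat{\boldsymbol\beta}^{(0)}=\mathbf 0$ and $\lambda^{(x)}\to0$ as $x\to\infty$. The level $\lambda^{(x)}$ need not be monotone. Define

$$
\widehat{\boldsymbol\beta}(\lambda)=\widehat{\boldsymbol\beta}^{(x_\lambda)},\qquad x_\lambda=\inf\{x\ge0:\lambda^{(x)}\le\lambda\}. \tag{2.2}
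$$

With the MCP, this is the MC+ estimator. The PLUS algorithm of Zhang (2010) computes such a path. Our results hold for every such path, however it is obtained.

### 2.2. *Selection consistency.*

Let $\boldsymbol\Sigma=\mathbf X'\mathbf X/n$, and let $\boldsymbol\Sigma_A$ be its principal submatrix on $A$. For $0<c_*\le c^*<\infty$ and an integer $1\le d^*\le p$, the sparse Riesz condition is

$$
\text{all eigenvalues of }\boldsymbol\Sigma_A\text{ lie in }[c_*,c^*]\text{ whenever }|A|\le d^*. \tag{2.3}
$$

Put $m=d^*-d^o$. For $m\ge1$ and $0<\epsilon\le1$, define $\widetilde p_\epsilon$ by requiring $t=2\log\widetilde p_\epsilon$ to be the solution in $[1,\infty)$ of

$$
t-1-\log t=\frac2m\Big\{\log\binom{p-d^o}{m}+\log\frac1\epsilon\Big\}. \tag{2.4}
$$

Let $\beta_*=\min_{j\in A^o}|\beta_j|$. Let $w_j^o$, $j\in A^o$, be the diagonal entries of $\boldsymbol\Sigma_{A^o}^{-1}$, and let $w^o$ be their maximum. When $d^o=0$, conditions and terms involving these quantities are omitted.

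**THEOREM 1.** *Assume (1.1) with $\|\mathbf x_j\|^2=n$ for all $j$, condition (2.3), and*

$$
d^*>(c^*/c_*-1+c_*/c^*)\,d^o,\qquad \gamma>1/c_*. \tag{2.5}
$$

*For $0<\epsilon\le1$, let*

$$
\lambda_1=\sigma\sqrt{(2/n)\log((p-d^o)/\epsilon)},\qquad
\lambda_2\ge\max\Big\{\lambda_1,\ 2\sqrt{c^*}\,\sigma\sqrt{(2/n)\log\widetilde p_\epsilon}\Big\},
$$

*and assume $\beta_*\ge\gamma\lambda_2+\sigma\sqrt{w^o(2/n)\log(d^o/\epsilon)}$. Let $\widehat{\boldsymbol\beta}=\widehat{\boldsymbol\beta}(\widehat\lambda)$ be the MC+ estimator at a possibly random level $\widehat\lambda$. Then*

$$
P\{\widehat{\boldsymbol\beta}\ne\widehat{\boldsymbol\beta}^o\text{ or }\operatorname{sgn}(\widehat{\boldsymbol\beta})\ne\operatorname{sgn}(\boldsymbol\beta)\}
\le P\{\widehat\lambda\notin[\lambda_1,\lambda_2]\}+2\epsilon. \tag{2.6}
$$

*Along a sequence of problems satisfying these assumptions, the left side of (2.6) tends to zero if $P\{\lambda_1\le\widehat\lambda\le\lambda_2\}\to1$ and*

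$$
\epsilon^{-1}\vee\min\big\{p-d^o,\ \widetilde p_1,\ \sqrt{n/w^o}\,(\beta_*-\gamma\lambda_2)/\sigma\big\}\to\infty. \tag{2.7}
$$

*In that case $\widehat{\boldsymbol\beta}$ is selection consistent and has the estimation efficiency of $\widehat{\boldsymbol\beta}^o$, since the two agree with probability tending to one.*

**REMARK 1.** Theorem 1 of Zhang (2010) has $(3/2+1/\sqrt2)\epsilon$ in place of $2\epsilon$. In place of (2.5), it assumes

$$
d^*\ge(c^*/c_*+1/2)\,d^o,\qquad\gamma\ge c_*^{-1}\sqrt{4+c_*/c^*}.
$$

These conditions imply (2.5), because $c_*\le c^*$ and $d^*\ge1$. The other hypotheses are identical, so Theorem 1 contains that result in full. For example, when $c^*=2c_*$, the requirements $d^*\ge2.5d^o$ and $\gamma c_*\ge\sqrt{4.5}$ become $d^*>1.5d^o$ and $\gamma c_*>1$.

**REMARK 2.** Condition (2.7) allows $\epsilon=1$. The universal level $\sigma\sqrt{(2/n)\log p}$ is then at least $\lambda_1$, so it is covered whenever it is at most $\lambda_2$.

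### 2.3. *The idea of the proof.*

Put

$$
K=\frac{(c^*-c_*)^2}{c_*c^*},
$$

so that the first condition in (2.5) reads $m>Kd^o$. Let $\mathbf z=\mathbf g(\widehat{\boldsymbol\beta}^o)$, which vanishes on $A^o$ by the normal equations. Suppose that $\mathbf b$ is supported in a set $A\supseteq A^o$ with $|A|\le d^*$, and let $\mathbf h=\mathbf b-\widehat{\boldsymbol\beta}^o$. Then $(\mathbf g-\mathbf z)_A=-\boldsymbol\Sigma_A\mathbf h_A$. With

$$
q_j=(g_j-z_j+c_*h_j)(g_j-z_j+c^*h_j),
$$

condition (2.3) therefore gives

$$
\sum_{j\in A}q_j=\mathbf h_A'(\boldsymbol\Sigma_A-c_*\mathbf I)(\boldsymbol\Sigma_A-c^*\mathbf I)\mathbf h_A\le0. \tag{2.8}
$$

Now let $(\lambda,\mathbf b)$ be a critical point, and suppose that the noise is of typical size. For $\lambda>\lambda_2$, any $m$ false variables contribute at least $m\lambda^2/4$ to this sum, while each true variable contributes at least $-K\lambda^2/4$. Since $m>Kd^o$, the path can never collect $m$ false variables. For $\lambda_1\le\lambda\le\lambda_2$, every term is nonnegative, and (2.8) forces $\mathbf h=\mathbf 0$.

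### 2.4. *Organization of the paper.*

Section 3 states the result for general penalties, and Section 4 comments on the constants. The proofs are in the Appendix. The proof of Theorem 1 does not depend on Section 3.

## 3. Selection consistency for general penalties.

Zhang (2010) deduces the MC+ theorem from a probability bound for a class of penalties that includes the SCAD of Fan and Li (2001). In that bound, the factor 2 in the condition on $\lambda_2$ becomes $1/\alpha$ for any $0<\alpha<1$. Our argument gives this generality as well. Consider penalties such that, for all $\lambda\ge\lambda_1$ and $u>0$,

$$
\dot\rho(0+;\lambda)=\lambda,\qquad 0\le\dot\rho(u;\lambda)\le\lambda I\{u\le\gamma\lambda\},\qquad \dot\rho(u;\lambda)+\kappa u\ \text{ is nondecreasing in }u. \tag{3.1}
$$

**THEOREM 2.** *Assume (1.1), (2.3) and (3.1), with $\lambda_1>0$ and $0<\kappa<c_*$. Let $0<\alpha<1$, and assume*

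$$
m=d^*-d^o>K_\alpha d^o,\qquad K_\alpha=\frac{c^*/c_*-1}{2(1-\alpha)(2-\alpha)}. \tag{3.2}
$$

*Let $\lambda_3\ge0$ and $\lambda_2\ge\max\{\lambda_1,\sqrt{c^*}\lambda_3/\alpha\}$. Then the estimator (2.2) equals $\widehat{\boldsymbol\beta}^o$ and has the signs of $\boldsymbol\beta$ for all $\lambda\in[\lambda_1,\lambda_2]$, except on an event of probability at most*

$$
2\sum_{j\notin A^o}\Phi\Big(\frac{-n\lambda_1}{\sigma\|\mathbf x_j\|}\Big)
+\sum_{j\in A^o}\Phi\Big(\frac{\gamma\lambda_2-|\beta_j|}{\sigma(w_j^o/n)^{1/2}}\Big)
+\binom{p-d^o}{m}P\{\sigma^2\chi_m^2>mn\lambda_3^2\}, \tag{3.3}
$$

*where $\Phi$ is the standard normal distribution function.*

**REMARK 3.** This contains Theorem 5(i) of Zhang (2010). (The last threshold in (3.3) is printed there as $m\lambda_3$, but the event used in the proof there gives $mn\lambda_3^2$.) That theorem assumes $d^*\ge(1+K_*)d^o$, with $K_*$ defined in its equation (4.5) as an infimum of ratios involving a constant $w>0$. Bounding their numerators and denominators separately gives

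$$
K_*\ge\frac{(1+w)c^*/c_*-1}{2(1+w)(1-\alpha)}>(2-\alpha)K_\alpha,
$$

so that assumption implies (3.2). Part (ii) of the same theorem inserts explicit tail estimates into (3.3), and we do not repeat them.

## 4. Discussion.

The constant in (2.5) comes from completing a square in one variable. If $\mathbf z=\mathbf 0$, each false variable contributes at least $\lambda^2$ to (2.8), and the dimension argument needs only $m>Kd^o/4$. For $c_*=1-\delta$ and $c^*=1+\delta$, this reads $\delta<\sqrt{1-d^o/d^*}$. That is the restricted isometry threshold which Cai and Zhang (2014) showed to be sharp for $\ell_1$ recovery when $d^*/d^o\ge4/3$. We do not claim that (2.5) is optimal in the presence of noise.

This paper concerns variable selection only. The results of Zhang (2010) on constructing the path, on estimation in $\ell_r$ balls and on risk estimation are separate statements and are not treated here.

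## APPENDIX

We state two lemmas, deduce Theorem 1 and then prove the lemmas. The proof of Theorem 2 comes last, since it changes one step in the proof of Lemma 1.

Recall that $\mathbf z=\mathbf X'(\mathbf y-\mathbf X\widehat{\boldsymbol\beta}^o)/n$. Let $\Omega$ be the event that

$$
\max_{j\notin A^o}|z_j|<\lambda_1,\qquad
\min_{j\in A^o}\operatorname{sgn}(\beta_j)\widehat\beta_j^o>\gamma\lambda_2,\qquad
\max_{T\cap A^o=\varnothing,\ |T|=m}\|\mathbf z_T\|\le\frac{\sqrt m\,\lambda_2}{2}. \tag{A.1}
$$

To a solution $(\lambda,\mathbf b)$ of (2.1), attach the sets

$$
F=\{j\notin A^o:b_j\ne0\},\qquad G=\{j\notin A^o:|g_j+c_*b_j|\ge\lambda\}.
$$

**LEMMA 1.** *Assume (2.3), (2.5) and (A.1). Let $(\lambda,\mathbf b)$ solve (2.1) for the MCP, with $\lambda\ge\lambda_1$. Then $F\subseteq G$. If $|F|\le m$, then $|G|<m$. If $|F|\le m$ and $\lambda\le\lambda_2$, then $\mathbf b=\widehat{\boldsymbol\beta}^o$.*

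**LEMMA 2.** *For integers $m\ge1$ and real $t\ge1$, with $2/0=\infty$,*

$$
P\{\chi_m^2>mt\}\le(te^{1-t})^{m/2}\min\{1/2,\ 2/(t-1)\}.
$$

**PROOF OF THEOREM 1.** On $\Omega$ we have $\operatorname{sgn}(\widehat{\boldsymbol\beta}^o)=\operatorname{sgn}(\boldsymbol\beta)$. We first show that on $\Omega$ also $\widehat{\boldsymbol\beta}(\lambda)=\widehat{\boldsymbol\beta}^o$ for every $\lambda\in[\lambda_1,\lambda_2]$.

If $\lambda^{(0)}\le\lambda$, then $\widehat{\boldsymbol\beta}(\lambda)=\mathbf 0$ and $(\lambda,\mathbf 0)$ solves (2.1), so Lemma 1 applies with $F=\varnothing$. Otherwise $\lambda^{(x)}\ge\lambda$ on $[0,x_\lambda]$, with equality at $x_\lambda<\infty$. Let $F^{(x)}$ and $G^{(x)}$ be the two sets along the path. By Lemma 1,

$$
\{x\in[0,x_\lambda]:|F^{(x)}|\le m\}=\{x\in[0,x_\lambda]:|G^{(x)}|<m\}.
$$

The left side is closed, because a nonzero coordinate stays nonzero nearby. The right side is open in $[0,x_\lambda]$, because an index outside $G^{(x)}$ stays outside nearby. The set contains $0$, so it is the whole interval. Lemma 1 at $x_\lambda$ now gives $\widehat{\boldsymbol\beta}(\lambda)=\widehat{\boldsymbol\beta}^o$.

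It remains to bound $P(\Omega^c)$. Let $\mathbf P_A$ be the orthogonal projection onto the span of $\{\mathbf x_j:j\in A\}$. Since $\mathbf z=\mathbf X'(\mathbf I-\mathbf P_{A^o})\boldsymbol\varepsilon/n$, each $z_j$ is centered normal with variance at most $\sigma^2\|\mathbf x_j\|^2/n^2$. For $j\in A^o$, we have $\widehat\beta_j^o\sim N(\beta_j,\sigma^2w_j^o/n)$. For $T$ as in (A.1) and $A=A^o\cup T$, condition (2.3) gives

$$
\|\mathbf z_T\|^2/c^*\le\mathbf z_A'\boldsymbol\Sigma_A^{-1}\mathbf z_A=\|(\mathbf P_A-\mathbf P_{A^o})\boldsymbol\varepsilon\|^2/n\sim\sigma^2\chi_m^2/n. \tag{A.2}
$$

Put $\tau_1=\sqrt n\,\lambda_1/\sigma$, $\tau_2=\sqrt{n/w^o}\,(\beta_*-\gamma\lambda_2)/\sigma$ and $t=2\log\widetilde p_\epsilon$. Since $\lambda_2^2\ge4c^*\sigma^2t/n$, the union bound yields

$$
P(\Omega^c)\le2(p-d^o)\Phi(-\tau_1)+d^o\Phi(-\tau_2)+\binom{p-d^o}{m}P\{\chi_m^2>mt\}.
$$

By the hypotheses and (2.4), each of $(p-d^o)e^{-\tau_1^2/2}$, $d^oe^{-\tau_2^2/2}$ and $\binom{p-d^o}{m}(te^{1-t})^{m/2}$ is at most $\epsilon$. Lemma 2 and the standard bound $\Phi(-\tau)\le e^{-\tau^2/2}\min(1/2,1/\tau)$ for $\tau\ge0$ therefore give

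$$
P(\Omega^c)\le\epsilon\,\min\Big\{2,\ \frac2{\tau_1}+\frac1{\tau_2}+\frac2{t-1}\Big\}.
$$

This proves (2.6). The right side tends to zero under (2.7), because $\epsilon\le1$, $\tau_1^2\ge2\log(p-d^o)$ and $t\ge2\log\widetilde p_1$. $\square$

**PROOF OF LEMMA 1.** Put $\kappa=1/\gamma<c_*$. By (2.1),

$$
g_jb_j\ge0,\qquad |g_j|\le\min\{\lambda,\ \kappa(\gamma\lambda-|b_j|)_+\},\qquad |g_j|+\kappa|b_j|\ge\lambda\ \text{ if }b_j\ne0. \tag{A.3}
$$

The first and third relations give $F\subseteq G$. Suppose that $|F|\le m$. Choose $T$ with $F\subseteq T\subseteq G$ and $|T|=\min(m,|G|)$. Then (2.8) holds with $A=A^o\cup T$.

For $j\in T$ we have $h_j=b_j$. Since $g_jb_j\ge0$ and $j\in G$, the numbers $g_j+c_*b_j$ and $g_j+c^*b_j$ have the same sign and absolute value at least $\lambda$. As $|z_j|<\lambda$,

$$
q_j\ge(\lambda-|z_j|)^2>0,\qquad j\in T. \tag{A.4}
$$

For $j\in A^o$ we have $z_j=0$, so $q_j=(g_j+c_*h_j)(g_j+c^*h_j)$.

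*Case 1: $\lambda\le\lambda_2$.* For $j\in A^o$, (A.1) gives $|h_j|\ge|\widehat\beta^o_j|-|b_j|\ge\gamma\lambda-|b_j|$. Hence $|g_j|\le\kappa|h_j|$ by (A.3), and so

$$
q_j\ge(c_*-\kappa)^2h_j^2,\qquad j\in A^o.
$$

Together with (2.8) and (A.4), this forces $T=\varnothing$ and $\mathbf h=\mathbf 0$. Since $m\ge1$, it follows that $|G|=0<m$.

*Case 2: $\lambda>\lambda_2$.* Suppose that $|G|\ge m$, so that $|T|=m$. Completing the square gives

$$
q_j=c_*c^*\Big(h_j+\frac{c_*+c^*}{2c_*c^*}\,g_j\Big)^2-\frac K4g_j^2\ge-\frac K4\lambda^2,\qquad j\in A^o.
$$

By (A.4), the triangle inequality and (A.1),

$$
\sum_{j\in T}q_j\ge\big(\sqrt m\,\lambda-\|\mathbf z_T\|\big)^2\ge\frac m4\lambda^2.
$$

Thus $\sum_{j\in A}q_j\ge(m-Kd^o)\lambda^2/4>0$, contrary to (2.8). Hence $|G|<m$. $\square$

**PROOF OF LEMMA 2.** Let $f(u)\propto u^{m/2-1}e^{-u/2}$ be the $\chi_m^2$ density. Rescaling gives

$$
P\{\chi_m^2>mt\}=\int_m^\infty tf(tu)\,du=(te^{1-t})^{m/2}\int_m^\infty e^{-(t-1)(u-m)/2}f(u)\,du.
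$$

Since $f$ decreases on $(m-1,\infty)$, we have $f(u)\le\int_{u-1}^uf\le1$ for $u\ge m$. The last integral in the display is therefore at most $2/(t-1)$.

That integral is also at most $P\{\chi_m^2>m\}$, which is known to be at most $1/2$ [see Chen and Rubin (1986)]. To verify this, note that $\log(\chi_m^2/m)$ has density proportional to $\exp\{m(v-e^v)/2\}$. This density is no larger at $v>0$ than at $-v$, because $e^v-e^{-v}\ge2v$. $\square$

**PROOF OF THEOREM 2.** Replace the third condition in (A.1) by

$$
\mathbf z_A'\boldsymbol\Sigma_A^{-1}\mathbf z_A\le m\lambda_3^2\qquad\text{for all }A\supseteq A^o\text{ with }|A|=d^*.
$$

By (A.2) and the normal distributions noted before it, the new event fails with probability at most (3.3).

By (3.1), $\dot\rho(u;\lambda)+\kappa u$ is at least $\lambda$ for all $u>0$, and at most $\kappa\gamma\lambda$ for $0<u\le\gamma\lambda$. In particular $\kappa\gamma\ge1$, and (A.3) holds. Thus the path argument and the proof of Lemma 1 through Case 1 are unchanged. It remains to exclude $|T|=m$ when $\lambda>\lambda_2$.

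Suppose that this occurs. Restrict $\mathbf g$, $\mathbf h$ and $\mathbf z$ to $A=A^o\cup T$, and divide them by $\lambda$. Put $\theta=c_*/c^*$, $\mathbf M=c_*\boldsymbol\Sigma_A^{-1}$ and $\mathbf N=\mathbf I-\mathbf M$. The spectrum of $\mathbf N$ lies in $[0,1-\theta]$, and

$$
c_*\mathbf h=\mathbf M(\mathbf z-\mathbf g),\qquad \mathbf z'\mathbf M\mathbf z\le\alpha^2\theta m,\qquad |g_j|\le1.
$$

Let $s_j=\operatorname{sgn}(g_j+c_*h_j)$ on $T$ and $s_j=0$ on $A^o$. Since $T\subseteq G$ and $2\mathbf s'\mathbf M\mathbf z\le\alpha\,\mathbf s'\mathbf M\mathbf s+\mathbf z'\mathbf M\mathbf z/\alpha$,

$$
m\le\mathbf s'(\mathbf g+c_*\mathbf h)=\mathbf s'\mathbf N\mathbf g+\mathbf s'\mathbf M\mathbf z\le\mathbf s'\mathbf N(\mathbf g-\alpha\mathbf s/2)+\alpha(1+\theta)m/2.
$$

Put $a=1-\alpha/2$. The inequality $4\mathbf u'\mathbf N\mathbf v\le(\mathbf u+\mathbf v)'\mathbf N(\mathbf u+\mathbf v)$, with $\mathbf u=a\mathbf s$ and $\mathbf v=\mathbf g-\alpha\mathbf s/2$, gives

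$$
4a\,\mathbf s'\mathbf N(\mathbf g-\alpha\mathbf s/2)\le(1-\theta)\|\mathbf g+(1-\alpha)\mathbf s\|^2\le(1-\theta)(4a^2m+d^o).
$$

The last two displays yield $\theta(1-\alpha)m\le(1-\theta)d^o/(4a)$. This says that $m\le K_\alpha d^o$, contrary to (3.2). $\square$
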